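# A short proof of the discrete approximation of the hyper Dirichlet process: the single conditional independence model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hyper Dirichlet processes on a product of three Euclidean spaces, with the outer components independent given the middle one. Asci, Nappo and Piccioni proved that such a process is the limit of the hyper Dirichlet laws obtained by discretizing its parameter measures along finite partitions with shrinking cells. They assumed that the conditional distribution of the third component given the second is continuous in total variation, atoms apart. The convergence holds in law and, under a coupling, in the expected $\ell^1$ distance between the tables of cell probabilities.

We give a short proof of both statements. It uses one coupling and one explicit inequality, which treat atomic and diffuse parameter measures alike. The same argument shows that convergence in law needs no continuity assumption.

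**MSC:** 60G57; 62F15; 60B10.

**Keywords:** hyper Dirichlet process; hyper Markov laws; stick-breaking; coupling; weak convergence.

## 1 Introduction

Dawid and Lauritzen [3] showed how compatible priors on the cliques of a decomposable graph combine into one prior, whose realizations are Markov with respect to the graph. On finite sample spaces, Dirichlet priors combine into the hyper Dirichlet law. Asci, Nappo and Piccioni [1] combined Ferguson's Dirichlet processes [5] in the same way, for the graph with cliques $\{1,2\}$ and $\{2,3\}$, and called the result a hyper Dirichlet process. Constructions on other decomposable graphs were later studied by Heinz [6]. Here we keep to the graph of [1].

The main result of [1] is that the process is a limit of discretized hyper Dirichlet laws (Theorems 14 and 15 there). The only proof we know of is the original one, which has two stages. First the common marginal $\mu$ of the two parameter measures is taken to be diffuse, and a coupling is built and estimated (Theorems 4 and 5 there). Then the process is split into a diffuse and an atomic part, and a second coupling is built over the first. Four more error terms are needed to control the atomic part and the interaction of the two parts.

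We show that one stage is enough. Given the middle marginal of the process, the conditional distribution of the third component at a point $y$ is a Dirichlet process of total mass $\mu\{y\}$, provided that total mass zero is read as a random point mass. In the discretized law, the conditional distribution on a cell $C$ is Dirichlet of total mass $\mu(C)$. As $C$ shrinks to $y$ we have $\mu(C)\to\mu\{y\}$, whether or not $y$ is an atom. So it suffices to know that stick-breaking is continuous in its parameters, down to total mass zero, and this follows by summing a geometric series. The outcome is an explicit bound, valid for all consistent parameter measures and all finite partitions, from which the limit theorems follow. No result of [1] is used.

Several ingredients come from earlier work. The device of coupling maximally at the first stick-breaking point in each cell is taken from [1]. For diffuse $\mu$ our coupling reduces to theirs, while in general it replaces their second construction. The form of the conditional distributions of a Dirichlet process is known: see Corollary 8 of [1] and Ramamoorthi and Sangalli [11]. Attaching Dirichlet conditionals to a Dirichlet marginal is also the basis of the enriched Dirichlet process of Wade, Mongelluzzo and Petrone [14]. The point-mass limit at total mass zero is due to Sethuraman and Tiwari [13]. Our Lemma 3 combines the usual quantile coupling of the weights with an atom-by-atom coupling. For equal total masses, the latter underlies the identities of Nguyen [10, Lemma 3.1] and Catalano and Lavenant [2, Theorem 3.5].

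Section 2 recalls the definitions and writes the process in terms of its conditional distributions. Section 3 contains the coupling and the proof of the theorems of [1]. Section 4, which is not needed for that proof, removes the continuity assumption from the convergence in law and shows that it cannot simply be dropped from the $\ell^1$ statement.

## 2 The hyper Dirichlet law and process through their conditionals

We write $\|\cdot\|$ for the total variation norm, so that two probability measures are at distance at most 2. All partitions are finite and Borel.

Let $G_1,\dots,G_m$ be independent Gamma variables with unit scale and shapes $a_h\ge0$, not all zero, where shape zero means $G_h=0$. The Dirichlet law $Di(a_1,\dots,a_m)$ is the law of $(G_1,\dots,G_m)/\sum_hG_h$, and this vector is independent of $\sum_hG_h$ (see [8]). Let $\nu$ be a finite nonzero measure. A random probability measure $H$ is a Dirichlet process with parameter $\nu$, written $H\sim DI(\nu)$, if $(H(A_h))_h\sim Di((\nu(A_h))_h)$ for every partition $(A_h)$.

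For $a\ge0$ and a probability measure $q$, let $SB(a,q)$ be the law of the stick-breaking series

$$\sum_{r\ge1}\gamma_r\delta_{W_r},\qquad \gamma_r=\beta_r\prod_{s<r}(1-\beta_s),\tag{1}$$

where $W_r\sim q$ and $\beta_r\sim Beta(1,a)$ are all independent. For $a>0$, Sethuraman's theorem [12] states that $SB(a,q)=DI(aq)$. For $a=0$ we put $\beta_r=1$, so that $SB(0,q)$ is the law of $\delta_{W_1}$. In both cases $E\beta_r=1/(1+a)$.

We need the familiar additivity of Dirichlet processes.

**Proposition 1** *Let a finite measure $\nu$ be the sum of finitely or countably many nonzero measures $\nu_l$. Let $G_l\sim Gamma(\|\nu_l\|)$ and $H_l\sim DI(\nu_l)$ be all independent, and put $S_l=G_l/\sum_mG_m$. Then $\sum_lS_lH_l\sim DI(\nu)$.*

**Proof.** For a partition $(A_h)$, the variables $G_lH_l(A_h)$ are independent Gamma variables with shapes $\nu_l(A_h)$. Their sums over $l$ are therefore independent Gamma variables with shapes $\nu(A_h)$. Now divide by the total $\sum_mG_m$. ■

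From now on $\mathcal X,\mathcal Y,\mathcal Z$ are Euclidean spaces. We fix finite nonzero measures $\rho_{12}$ on $\mathcal X\times\mathcal Y$ and $\rho_{23}$ on $\mathcal Y\times\mathcal Z$ which are *consistent*, that is, have the same marginal $\mu$ on $\mathcal Y$. Put $\alpha=\mu(\mathcal Y)$ and choose probability kernels $p,q$ with

$$\rho_{12}(dx,dy)=\mu(dy)\,p_y(dx),\qquad \rho_{23}(dy,dz)=\mu(dy)\,q_y(dz).$$

Let $\mathcal B,\mathcal C,\mathcal D$ be partitions of $\mathcal X,\mathcal Y,\mathcal Z$. The *table* of a measure on $\mathcal X\times\mathcal Y\times\mathcal Z$ is the array of masses that it gives to the cells $B\times C\times D$. The discretized *hyper Dirichlet law* $HDi(\mathcal B,\mathcal C,\mathcal D)$ is the law of the array $G(B,C)K_C(D)$, where

$$G\sim Di\big((\rho_{12}(B\times C))_{B,C}\big),\qquad K_C\sim Di\big((\rho_{23}(C\times D))_D\big)\quad\text{for }\mu(C)>0\tag{2}$$

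are all independent. Entries with $\mu(C)=0$ are zero.

A *hyper Dirichlet process* is a random probability measure $\Sigma$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ with the following properties, in which subscripts denote marginals:

1. almost surely, the first and third coordinates are independent under $\Sigma$ given the second;
2. $\Sigma_{12}\sim DI(\rho_{12})$ and $\Sigma_{23}\sim DI(\rho_{23})$;
3. $\Sigma_{12}$ and $\Sigma_{23}$ are independent given $\Sigma_2$.

These properties determine its law [3], denoted by $HDI(\rho_{12},\rho_{23})$.

To construct the process, draw $M\sim DI(\mu)$, which is discrete by (1). Given $M$, draw for every atom $y$ of $M$

$$P_y\sim SB(\mu\{y\},p_y),\qquad Q_y\sim SB(\mu\{y\},q_y),$$

all independently, and set

$$\Sigma=\sum_yM\{y\}\;P_y\otimes\delta_y\otimes Q_y.\tag{3}$$

**Proposition 2** *The random measure (3) has law $HDI(\rho_{12},\rho_{23})$.*

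**Proof.** Properties 1 and 3 can be read off (3), since $\Sigma_2=M$. To check property 2 we may realize $M$ as we please. Let $y_1,y_2,\dots$ be the atoms of $\mu$ and let $\mu_0$ be its diffuse part; terms corresponding to an absent part are omitted below. By Proposition 1 we may take

$$M=S_0\sum_r\gamma_r\delta_{V_r}+\sum_{l\ge1}S_l\delta_{y_l},$$

where the first series is the representation (1) of $DI(\mu_0)$.

Almost surely the $V_r$ are distinct and $\mu\{V_r\}=0$. Hence $P_{V_r}=\delta_{U_r}$ and $Q_{V_r}=\delta_{W_r}$, where the triples $(U_r,V_r,W_r)$ are independent of the weights and i.i.d. with law proportional to $\varphi=p_y(dx)\mu_0(dy)q_y(dz)$. Thus

$$\Sigma=S_0\Gamma+\sum_{l\ge1}S_l\;P_{y_l}\otimes\delta_{y_l}\otimes Q_{y_l},\qquad\Gamma\sim DI(\varphi),\tag{4}$$

where the sequence $(S_l)$, the process $\Gamma$ and all the $P_{y_l},Q_{y_l}$ are independent. The marginal $\Sigma_{12}$ is now the mixture that Proposition 1 associates with the decomposition $\rho_{12}=\varphi_{12}+\sum_l\mu\{y_l\}\,p_{y_l}\otimes\delta_{y_l}$. So $\Sigma_{12}\sim DI(\rho_{12})$, and $\Sigma_{23}$ is treated symmetrically. ■

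Formula (4) is the definition of the process in [1, (43)]. We shall work only with (3).

## 3 One coupling for the process and its discrete approximations

We first compare two stick-breaking laws. Recall that any two probability measures $q,q'$ on $\mathcal Z$ have a *maximal coupling*, namely a pair $W\sim q$, $W'\sim q'$ with $2\Pr(W\ne W')=\|q-q'\|$ (see [9]). Its law is given by an explicit formula in the densities with respect to $q+q'$, and depends measurably on $(q,q')$.

**Lemma 3** *If $0\le b\le a$, there is a coupling of $Q\sim SB(b,q)$ and $Q'\sim SB(a,q')$ such that*

$$E\|Q-Q'\|\le2(a-b)+\|q-q'\|.$$

**Proof.** Take i.i.d. maximally coupled pairs $(W_r,W'_r)$ and, independently, i.i.d. variables $T_r$ uniform on $(0,1)$. Build $Q$ and $Q'$ as in (1), using

$$\beta_r=1-T_r^{1/b},\qquad\beta'_r=1-T_r^{1/a},$$

with $T_r^{1/0}=0$. Since $\beta'_r\le\beta_r$, the $r$-th weights of both series are at least $m_r=\beta'_r\prod_{s<r}(1-\beta_s)$. Hence

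$$Q-Q'=\sum_rm_r(\delta_{W_r}-\delta_{W'_r})+R,\qquad\|R\|\le2\Big(1-\sum_rm_r\Big).\tag{5}$$

The series in (5) has expected norm at most $2\Pr(W_1\ne W_1')=\|q-q'\|$. Moreover

$$E\sum_rm_r=\frac1{1+a}\sum_{r\ge1}\Big(\frac b{1+b}\Big)^{r-1}=\frac{1+b}{1+a},$$

so that $E\|R\|\le2(a-b)$. ■

Now fix partitions $\mathcal B,\mathcal C,\mathcal D$. Let $C(y)$ be the cell of $\mathcal C$ containing $y$, and for $\mu(C)>0$ put

$$q_C=\frac{\rho_{23}(C\times\cdot)}{\mu(C)}=\frac1{\mu(C)}\int_Cq_y\,\mu(dy).$$

Write $M=\sum_l\gamma_l\delta_{V_l}$ as in (1). The $V_l$ are i.i.d. with law $\mu/\alpha$ and may have ties. Given $(\gamma_l,V_l)_{l\ge1}$, draw for each distinct value $y$ among the $V_l$ a measure $P_y\sim SB(\mu\{y\},p_y)$ and a pair

$$Q_y\sim SB(\mu\{y\},q_y),\qquad Q'_y\sim SB\big(\mu(C(y)),q_{C(y)}\big)$$

coupled by Lemma 3. All the measures $P_y$ and all the pairs are drawn independently.

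Almost surely the cells visited by $(V_l)$ are exactly those with $\mu(C)>0$. For such a cell put $K_C=Q'_y$, where $y$ is the first of $V_1,V_2,\dots$ to fall in $C$. Define

$$\Sigma=\sum_l\gamma_l\;P_{V_l}\otimes\delta_{V_l}\otimes Q_{V_l},\qquad\Sigma'=\sum_l\gamma_l\;P_{V_l}\otimes\delta_{V_l}\otimes K_{C(V_l)}.\tag{6}$$

Grouping equal values of $V_l$ shows that $\Sigma$ is the process (3). In what follows, $V$ denotes a random point with law $\mu/\alpha$.

**Theorem 4** *For any consistent $\rho_{12},\rho_{23}$ and any finite partitions, the table of $\Sigma'$ has law $HDi(\mathcal B,\mathcal C,\mathcal D)$, and*

$$E\|\Sigma-\Sigma'\|\le4\eta+\varepsilon,\qquad\text{where}\quad\eta=E\,\mu\big(C(V)\setminus\{V\}\big),\quad\varepsilon=E\|q_V-q_{C(V)}\|.$$

**Proof.** Condition on all the $\gamma_l$, $V_l$ and $P_y$, which together determine $\Sigma_{12}$. Different cells use different points $y$, so the $K_C$ are conditionally independent, with laws $SB(\mu(C),q_C)=DI(\rho_{23}(C\times\cdot))$. These laws do not depend on the conditioning. Hence the $K_C$ are independent of each other and of $\Sigma_{12}\sim DI(\rho_{12})$. Since

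$$\Sigma'(B\times C\times D)=\Sigma_{12}(B\times C)\,K_C(D),$$

the first assertion follows from (2).

By (6),

$$\|\Sigma-\Sigma'\|\le\sum_l\gamma_l\,\|Q_{V_l}-K_{C(V_l)}\|.\tag{7}$$

We have $K_{C(V_l)}=Q'_{V_l}$ unless one of $V_1,\dots,V_{l-1}$ lies in $C(V_l)\setminus\{V_l\}$, and this event has probability at most $(l-1)\eta/\alpha$. Lemma 3 gives $E\|Q_{V_l}-Q'_{V_l}\|\le2\eta+\varepsilon$. Therefore

$$E\|Q_{V_l}-K_{C(V_l)}\|\le2\eta+\varepsilon+2(l-1)\eta/\alpha.$$

The weights in (7) are independent of the norms that they multiply. Since $E\gamma_l=\alpha^{l-1}/(1+\alpha)^l$, we have $\sum_lE\gamma_l=1$ and $\sum_l(l-1)E\gamma_l=\alpha$. Taking expectations in (7) gives the bound. ■

It remains to pass to the limit. Call a sequence of partitions *shrinking* if, for every point, the diameter of the cell containing that point tends to zero. The conditions on the partitions in [1] require this uniformly on compact sets, so they imply ours. For sequences $\mathcal B_n,\mathcal C_n,\mathcal D_n$ we write $C_n(y)$, $\Sigma'_n$, $\eta_n$, $\varepsilon_n$ for the objects above. As in [1], the coupling depends on $n$, but the law of $\Sigma$ does not.

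Given $V$, draw $\tilde V_n$ from the normalized restriction of $\mu$ to $C_n(V)$, for every $n$. Each $\tilde V_n$ again has law $\mu/\alpha$. The next lemma is a standard consequence of Lusin's theorem.

**Lemma 5** *Let $(\mathcal C_n)$ be shrinking, and let $h$ be a Borel map from $\mathcal Y$ to a separable metric space with metric $d\le2$. Then $E\,d(h(V),h(\tilde V_n))\to0$.*

**Proof.** Let $\theta>0$. By Lusin's theorem [4, Theorem 7.5.2] there is a closed set $L$ with $\Pr(V\notin L)<\theta$ such that the restriction of $h$ to $L$ is continuous. Since $\tilde V_n\to V$, the variable $d(h(V),h(\tilde V_n))\,1_L(V)1_L(\tilde V_n)$ tends to zero almost surely. By bounded convergence, $\limsup_nE\,d(h(V),h(\tilde V_n))\le4\theta$. ■

We can now prove the coupling theorem of [1] (Theorems 4 and 14 there). As in that paper, nothing is assumed about $p$, or about the values of $q$ at the atoms of $\mu$.

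**Theorem 6** *Assume that*

*a) the sequence $(\mathcal C_n)$ is shrinking;*

*b) some version of $y\mapsto q_y$ agrees, outside the atoms of $\mu$, with a map that is continuous in total variation.*

*Then $E\|\Sigma-\Sigma'_n\|\to0$. In particular, for arbitrary $\mathcal B_n$ and $\mathcal D_n$, the table of $\Sigma'_n$ has law $HDi(\mathcal B_n,\mathcal C_n,\mathcal D_n)$ and*

$$\lim_{n\to\infty}\sum_{B\in\mathcal B_n}\sum_{C\in\mathcal C_n}\sum_{D\in\mathcal D_n}E\big|\Sigma(B\times C\times D)-\Sigma'_n(B\times C\times D)\big|=0.$$

**Proof.** For every $y$, the set $C_n(y)\setminus\{y\}$ lies in a punctured ball around $y$ whose radius tends to zero. Its $\mu$-measure therefore tends to zero, and $\eta_n\to0$ by bounded convergence.

By b), the map $y\mapsto q_y$ differs from a continuous map on a countable set at most. So, for the total variation metric, it is Borel and has separable range. Since $q_{C_n(V)}$ is the conditional mean of $q_{\tilde V_n}$ given $V$, Lemma 5 yields

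$$\varepsilon_n\le E\|q_V-q_{\tilde V_n}\|\to0.$$

Now apply Theorem 4. ■

For the convergence in law (Theorems 5 and 15 of [1]) we use the norm

$$\|\nu\|_{BL}=\sup\Big\{\Big|\int f\,d\nu\Big|:\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}\le\|\nu\|,$$

which metrizes weak convergence of probability measures [4, Theorem 11.3.3].

**Theorem 7** *Assume b), and let $(\mathcal B_n),(\mathcal C_n),(\mathcal D_n)$ be shrinking. Let $F_n$ be any random probability measure on $\mathcal X\times\mathcal Y\times\mathcal Z$ whose table has law $HDi(\mathcal B_n,\mathcal C_n,\mathcal D_n)$. Then $F_n$ converges in law to $\Sigma\sim HDI(\rho_{12},\rho_{23})$, for the topology of weak convergence.*

**Proof.** By drawing $F_n$ from its conditional law given its table, we may suppose that $F_n$ and $\Sigma'_n$ have the same table. A function $f$ as above oscillates by at most $\Delta(A)=\min(2,\operatorname{diam}A)$ on a set $A$. Hence

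$$\|F_n-\Sigma'_n\|_{BL}\le\sum_{B,C,D}\Sigma'_n(B\times C\times D)\big(\Delta(B)+\Delta(C)+\Delta(D)\big).$$

By (2), the nonzero entries of the table have means $\rho_{12}(B\times C)\,q_C(D)/\alpha$. Let $\rho_1$ and $\rho_3$ be the marginals of the parameter measures on $\mathcal X$ and $\mathcal Z$. Then

$$\alpha\,E\|F_n-\Sigma'_n\|_{BL}\le\sum_{B\in\mathcal B_n}\rho_1(B)\Delta(B)+\sum_{C\in\mathcal C_n}\mu(C)\Delta(C)+\sum_{D\in\mathcal D_n}\rho_3(D)\Delta(D)\longrightarrow0,\tag{8}$$

because each sum is the integral of a function that is bounded by 2 and tends pointwise to zero. Together with Theorem 6 this gives $E\|F_n-\Sigma\|_{BL}\to0$, which implies convergence in law. ■

## 4 More general parameter measures

Assumption b) was used only to make the maximal coupling succeed with high probability. For weak convergence it is enough that the coupled points be close, and this can always be arranged.

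**Theorem 8** *Let $(\mathcal B_n),(\mathcal C_n),(\mathcal D_n)$ be shrinking. Then the conclusion of Theorem 7 holds for all consistent $\rho_{12},\rho_{23}$, without assumption b).*

**Proof.** There is a Borel map $g:\mathcal Y\times[0,1]\to\mathcal Z$ such that $g(y,T)\sim q_y$ for every $y$ when $T$ is uniform [7, Lemma 3.22]. In building the pair $(Q_y,Q'_y)$, replace the maximal coupling by

$$(W,W')=\big(g(y,T),\,g(Y,T)\big),$$

where $Y$ is independent of $T$ and is drawn from the normalized restriction of $\mu$ to $C_n(y)$. The laws of $W$ and $W'$ are still $q_y$ and $q_{C_n(y)}$. So $\Sigma$ and the table of $\Sigma'_n$ keep their laws, and (8) remains valid.

Since $\|\delta_w-\delta_{w'}\|_{BL}\le\min(2,|w-w'|)$, formula (5) gives

$$E\|Q_y-Q'_y\|_{BL}\le2\mu\big(C_n(y)\setminus\{y\}\big)+E\min(2,|W-W'|).$$

Inequality (7) also holds for $\|\cdot\|_{BL}$, because $z\mapsto\int f(x,y,z)P_y(dx)$ is 1-Lipschitz and bounded by 1 whenever $f$ is. The computation following (7) then yields

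$$E\|\Sigma-\Sigma'_n\|_{BL}\le4\eta_n+\int_0^1E\min\big(2,|g(V,t)-g(\tilde V_n,t)|\big)\,dt.$$

We showed that $\eta_n\to0$ without using b). For each $t$ the integrand tends to zero, by Lemma 5 applied to $g(\cdot,t)$. Bounded convergence and (8) give $E\|F_n-\Sigma\|_{BL}\to0$. ■

**Remark 9** Theorem 6 becomes false if b) is simply deleted. Let all three spaces be the real line, and let both $\rho_{12}$ and $\rho_{23}$ be the law of $(V,V)$, with $V$ uniform on $[0,1)$. Choose shrinking partitions such that $\mathcal C_n$ cuts $[0,1)$ into $n$ equal intervals and $\mathcal B_n=\mathcal D_n$ cuts it into $n^2$ equal intervals.

Here $P_y=Q_y=\delta_y$, so $\Sigma$ gives total mass 1 to the cells with $B=D$. Under $HDi(\mathcal B_n,\mathcal C_n,\mathcal D_n)$, exactly $n^2$ of these cells have nonzero expected mass, and each has expected mass $n^{-3}$. For every coupling, the expected $\ell^1$ distance between the two tables is therefore at least $2(1-1/n)$.

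## References

[1] Asci, C., Nappo, G., and Piccioni, M. The hyper-Dirichlet process and its discrete approximations: the butterfly model. *J. Multivariate Anal. 97* (2006), 895–924. Statement and formula numbers refer to the version entitled *The hyper Dirichlet process and its discrete approximations: the single conditional independence model*.

[2] Catalano, M., and Lavenant, H. Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423 (2024).

[3] Dawid, A. P., and Lauritzen, S. L. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist. 21* (1993), 1272–1317.

[4] Dudley, R. M. *Real analysis and probability*. Cambridge University Press, Cambridge, 2002.

[5] Ferguson, T. S. A Bayesian analysis of some nonparametric problems. *Ann. Statist. 1* (1973), 209–230.

[6] Heinz, D. Building hyper Dirichlet processes for graphical models. *Electron. J. Stat. 3* (2009), 290–315. arXiv:0807.3410.

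[7] Kallenberg, O. *Foundations of modern probability*, second ed. Springer, New York, 2002.

[8] Kotz, S., Balakrishnan, N., and Johnson, N. L. *Continuous multivariate distributions, Vol. 1*, second ed. Wiley, New York, 2000.

[9] Lindvall, T. *Lectures on the coupling method*. Dover, Mineola, NY, 2002.

[10] Nguyen, X. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli 22* (2016), 1535–1571.

[11] Ramamoorthi, R. V., and Sangalli, L. M. On a characterization of Dirichlet distribution. In *Proceedings of the International Conference on Bayesian Statistics and its Applications (Varanasi, 2005)*, 2006.

[12] Sethuraman, J. A constructive definition of Dirichlet priors. *Statist. Sinica 4* (1994), 639–650.

[13] Sethuraman, J., and Tiwari, R. C. Convergence of Dirichlet measures and the interpretation of their parameter. In *Statistical decision theory and related topics III, Vol. 2*. Academic Press, New York, 1982, pp. 305–315.

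[14] Wade, S., Mongelluzzo, S., and Petrone, S. An enriched conjugate prior for Bayesian nonparametric inference. *Bayesian Anal. 6* (2011), 359–386.
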